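# The Optimality of Voronoi Condensing Among Hereditary, Similarity-Invariant Graph Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomek [To76] claimed that the data points having a Gabriel neighbor in another class classify the whole training set correctly under the nearest neighbor rule. Toussaint [To94] gave a counter-example. The claim becomes true if the Gabriel graph is replaced by the Delaunay graph, which gives Voronoi condensing. In this note we ask whether some other graph would do better. We consider all graph rules that are invariant under similarities and hereditary, meaning that adding points never creates an edge between old points. Among such rules that are training-set consistent on all data in R^d, d ≥ 2, Voronoi condensing is optimal in two senses. First, every other rule keeps strictly more points on some data set. Second, the Delaunay graph has exactly the smallest worst-case number of edges: one set of n points forces 3n − 6 edges on every rule in the plane, and another forces the complete graph when d ≥ 3.

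## 1. Introduction

Let D be a set of n points in R^d, each labelled with one of two classes. The *nearest neighbor rule* (NN-rule) [CH67] gives a new point the class of the closest point of D. Beginning with Hart [Ha68], many schemes have been devised for replacing D by a smaller *condensed* set. A condensed set is *training-set consistent* if the NN-rule based on it makes no error on D. It is *decision-boundary consistent* if it classifies every point of space as D does.

The output of Hart's scheme depends on the order of the data. One way to avoid this is to build a proximity graph on D and keep the points that have a neighbor in the other class. With the Delaunay graph this is the *Voronoi condensing* of Toussaint, Bhattacharya and Poulsen [TBP84], which is consistent in both senses. With the sparser Gabriel graph it is the first step of Tomek's second method [To76], and Toussaint [To94] showed that it need not be consistent in either sense. Training-set consistency is much the weaker requirement, so one might expect some graph sparser than the Delaunay graph to meet it.

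The question is closely related to greedy search. A graph on a point set is *navigable* if, for any two vertices p and t, some neighbor of p is strictly closer to t than p is. The Delaunay graph is navigable [BM04]. Ghaffari, Hariri and Shirmohammadi [GHS09] showed that all its edges are needed if greedy search must find the nearest vertex to every point of the plane. When the targets are only the data points, far fewer edges can suffice. In any fixed dimension Yao's graph [Ya82] is navigable and has O(n) edges. In unrestricted dimension the worst-case optimum is Θ(n^(3/2)) [DG+24], [CD+25], [WD26]. Yao's graph depends on the coordinate axes, however. Barba et al. [BB+14] defined a rotation-invariant version and observed that it can have quadratically many edges.

These results do not limit what a better choice of proximity graph might achieve. We obtain such limits from two properties shared by the classical graphs, heredity and invariance under similarities. Under these assumptions no consistent rule improves uniformly on Voronoi condensing, and already in R³ there are point sets on which no consistent rule omits a single edge. Earlier studies of whole families of geometric graphs include Lambert's work on flip rules for triangulations [La93] and that of Cardinal, Collette and Langerman on empty regions [CCL09]. We assume neither a triangulation nor an empty region, nor any continuity or bound on computation.

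## 2. Condensing with Graph Rules

Fix d ≥ 2. A *data set* is a finite set of distinct labelled points of R^d in which both classes occur. A *graph rule* G assigns to every finite set P in R^d an undirected graph G(P) with vertex set P, without reference to labels. On a data set D the rule *keeps* the points that have a neighbor in G(D) of the other class, and *discards* the rest.

- G is **consistent** if, for every data set D, the kept set is non-empty and all the kept points nearest to any x in D have the class of x.
- G is **hereditary** if, whenever Q ⊆ P, every edge of G(P) with both ends in Q is an edge of G(Q).
- G is **invariant** if it commutes with translations, rotations, reflections and uniform changes of scale.

We call a hereditary and invariant rule a **proximity rule**. Any rule that deletes an edge because other points form some pattern around it is hereditary. Thus the Gabriel graph, the relative neighborhood graph, the β-skeletons, their higher-order versions (see [JT92]) and the continuous Yao graphs [BB+14] are all proximity rules. So is the *Delaunay graph* DG, in which p and q are adjacent if they lie on the boundary of a closed ball containing no other point of P.

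The following elementary lemma shows that DG is consistent.

**Lemma 1:** *A graph rule G is consistent if and only if every G(P) is navigable.*

**Proof:** Suppose no neighbor of p is strictly closer to t than p is. Put p alone in one class. Then either nothing is kept or p is a nearest kept point to t, so G is not consistent.

Conversely, a navigable graph is connected, so something is kept. Suppose a nearest kept point y to x has the wrong class. Walk from y to x, getting closer to x at each step. Some edge of the walk joins the two classes. Its later end is kept and is closer to x than y is, a contradiction. ∎

Our first result extends Toussaint's counter-example to every hereditary rule below the Delaunay graph. It does not require invariance.

**Theorem 1:** *Let G ≠ DG be a hereditary rule with G(P) ⊆ DG(P) for all P. Then G is not consistent. In fact, for every ε > 0 there is a data set on which the kept points classify at most a fraction ε of the data correctly.*

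For hereditary rules contained in DG, therefore, training-set consistency on all data already implies decision-boundary consistency. The remaining results concern rules that are free to use non-Delaunay edges.

**Theorem 2:** *Let G ≠ DG be a consistent proximity rule. There is a data set of at most d + 2 points on which G keeps every point while Voronoi condensing discards one.*

**Theorem 3:** *For every n ≥ 3 there is a set P of n points in R^d such that, for every consistent proximity rule G,*

*(a) G(P) has at least 3n − 6 edges if d = 2;*

*(b) G(P) is the complete graph if d ≥ 3.*

*The same holds for all sufficiently small perturbations of P.*

Both bounds are exact, since DG is a consistent proximity rule and is planar when d = 2.

**Theorem 4:** *For every n ≥ 3 there is a data set of n points in R^d on which every consistent proximity rule keeps all n points, although Tomek's subset has two points and is training-set consistent. If d ≥ 3, the two classes may have any positive sizes that sum to n.*

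## 3. The Counter-Examples

We give two constructions. Each starts from one omitted edge and builds a data set on which the rule fails. Neither failure depends on how ties are broken.

**Proof of Theorem 1:** Let pq be an edge of DG(P) that is missing from G(P), and put p at the origin. Some closed ball has p and q on its boundary and contains no other point of P. Write its center as c = ρu, with ρ > 0 and |u| = 1. Since 2⟨c,q⟩ = |q|², we have ⟨u,q⟩ > 0.

Let T consist of m points su with s > 2ρ. Every point w of W = (P ∪ T) − {p,q} lies outside the ball. Hence

  2⟨x,w⟩ < |w|²  (1)

holds at x = c. It also holds at x = 0, and so on the whole segment from 0 to c.

Complete u to an orthonormal basis u, b₁, …, b_(d−1). For small δ > 0, add the *guard points* −2δu and ±2δbᵢ, 1 ≤ i ≤ d − 1. Let D consist of P, T and the guards. The Voronoi cell of p in D lies in

  V = { x : |⟨x,bᵢ⟩| ≤ δ for all i, ⟨x,u⟩ ≥ −δ, 2⟨x,q⟩ ≤ |q|² }.

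Because ⟨u,q⟩ > 0, every point of V is within O(δ) of the segment from 0 to c. Choose δ so small that (1) holds throughout V for all w in W. Then the bisector of p and w misses the cell of p, so pw is in neither DG(D) nor G(D). By heredity pq is not in G(D) either. Hence every neighbor of p in G(D) is a guard.

Put p alone in one class. Either nothing is kept, or the kept set consists of p and some guards. Each guard g has ⟨g,u⟩ ≤ 0, so every point of T is strictly closer to p than to g. In both cases no point of T is classified correctly. Since |D| ≤ m + |P| + 2d − 1, the theorem follows by taking m large. ∎

Guards are of no use against a rule that may include non-Delaunay edges. For such a rule we use similar copies of the configuration in which it omitted an edge. Repeated similar copies also underlie Eppstein's fractal examples for β-skeletons [Ep02].

Call an ordered pair (p,q) *exposed* in P if there is a vector ν, making an angle φ < π/2 with q − p, such that every other point w of P satisfies at least one of

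  (i) ⟨ν, w − q⟩ > 0,

  (ii) |w − p| > |q − p| exp((π/2) tan φ).

In words, every other point is either behind a hyperplane through q, as seen from p, or far away.

**Lemma 2:** *If (p,q) is exposed in P, then pq is an edge of G(P) for every consistent proximity rule G.*

**Proof:** Suppose pq is not in G(P). By invariance we may take p = 0 and |q| = 1. Let W = P − {p,q} and K = tan φ. Then ν is a positive multiple of q + Kv for some unit vector v orthogonal to q. For w in W define

  γ(w) = ln(⟨w,q⟩ + K⟨w,v⟩) if w satisfies (i),

  γ(w) = ln|w| − Kπ/2 otherwise.

These finitely many numbers are positive. Let γ > 0 be a lower bound for them.

Fix a unit vector t, which will be the misclassified point, and let

  B = { x ≠ 0 : |x − t| ≤ 1 }.

For x in B we have ⟨x,t⟩ ≥ |x|²/2 > 0, so the angle θ(x) between x and t lies in [0, π/2). Define

  Ψ(x) = ln|x| + Kθ(x).

Then Ψ(t) = 0, and Ψ ≤ ln 2 + Kπ/2 on B.

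To each x in B we attach a copy of P. Write x = |x|(t cos θ + f sin θ), where θ = θ(x) and f is a unit vector orthogonal to t. Choose an orthogonal map O with

  Oq = t cos θ + f sin θ,  Ov = −t sin θ + f cos θ,

and let Sₓ = |x|O. This similarity fixes p and sends q to x.

*Claim: if w is in W and y = Sₓ(w) is in B, then Ψ(y) ≥ Ψ(x) + γ(w).*

If w does not satisfy (i), then

  Ψ(y) ≥ ln|x| + ln|w| ≥ Ψ(x) − Kπ/2 + ln|w|,

as required. Suppose w satisfies (i). Write ⟨w,q⟩ = r cos α and ⟨w,v⟩ = r sin α, with 0 < r ≤ |w|. Since

  cos α + K sin α = cos(α − φ)/cos φ

is positive, we may take α in the interval (φ − π/2, φ + π/2). This interval contains 0. On it the function ln(cos α + K sin α) is concave, with value 0 and slope K at α = 0. Therefore

  γ(w) ≤ ln r + Kα.  (2)

As t lies in the plane spanned by Oq and Ov, we have

  ⟨y,t⟩ = |x| r cos(θ + α).

The left side is positive because y is in B. Since θ + α lies in (−π/2, 3π/2), it follows that |θ + α| < π/2. Also |y| ≥ |x|r, which gives cos θ(y) ≤ cos(θ + α), and hence θ(y) ≥ θ + α. Using (2),

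  Ψ(y) ≥ ln|x| + ln r + K(θ + α) ≥ Ψ(x) + γ(w).

This proves the claim. Now build a point set D as follows.

```
PROCEDURE SPIRAL
begin
  (a) D ← {p}, X ← {t},
  (b) Y ← the union of the sets Sₓ(W) over all x in X,
  (c) D ← D ∪ X ∪ Y,
  (d) X ← Y ∩ B,
  (e) if X ≠ ∅ go to (b)
end
```

By the claim, after k passes every point of X has Ψ ≥ kγ. Since Ψ is bounded above on B, the procedure stops and D is finite.

Every point x of D ∩ B belongs to X at some execution of (b), so D contains Sₓ(P). By invariance px is not an edge of G(Sₓ(P)), and by heredity it is not an edge of G(D). Thus every neighbor of p is strictly farther from t than p is. If p is put alone in one class, either nothing is kept or t is misclassified. This contradicts consistency. ∎

## 4. The Lower Bounds

Call a pair {p,q} *separable* in P if some affine function h satisfies max(h(p), h(q)) < h(w) for all other points w of P.

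**Lemma 3:** *Let {p,q} be separable in P. There is a number R such that one of (p,q), (q,p) is exposed in P ∪ Q for every finite set Q, possibly empty, whose points have norm greater than R.*

**Proof:** Perturb h so that h(p) ≠ h(q), and name the two points so that h(p) < h(q). Let ν be the gradient of h. The other points of P satisfy (i). If R is large enough, the points of Q satisfy (ii). ∎

The next proof uses the standard correspondence between Delaunay neighbors and extreme points under inversion, which Eppstein [Ep22] has applied to Voronoi condensing.

**Proof of Theorem 2:** By Theorem 1, some G(P) has an edge pq that is not in DG(P). Put p at the origin and write x′ = x/|x|². A point x ≠ 0 lies outside, or on, the sphere through p with center c according as 2⟨c,x′⟩ is less than, or equal to, 1. By the separating hyperplane theorem, pq fails to be a Delaunay edge exactly when q′ lies in the convex hull of 0 and the points w′, for w in P − {p,q}. Hence

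  q′ = Σ λ_w w′, with all λ_w > 0 and Σ λ_w ≤ 1,  (3)

where w ranges over a non-empty subset W of P − {p,q}.

Choose W as small as possible. Then W is linearly independent. Otherwise there is a non-trivial relation Σ μ_w w′ = 0, and we may assume Σ μ_w ≥ 0. Subtracting a suitable positive multiple of it from (3) removes a point from W without increasing the sum of the coefficients.

The set D = W ∪ {p,q} therefore has at most d + 2 points. By heredity pq is in G(D), and by (3) it is not in DG(D).

For each w in W the pair {p,w} is separable in D. If W = {w}, then (3) puts w strictly between p and q, and this is clear. Otherwise take a linear function h that is 0 at w and 1 at the other points of W. Then h(p) = 0, and h(q) > 0 by (3).

By Lemmas 2 and 3, p is adjacent in G(D) to every point of W, as well as to q. Put p alone in one class. Then G keeps all of D, while Voronoi condensing discards q. ∎

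For Theorem 3 we use rapidly growing sequences of points. Such sequences are a familiar way of controlling a Delaunay triangulation (see [GP16]). Lemma 2 lets them control all consistent proximity rules at once.

**Proof of Theorem 3:** We choose numbers 0 < s₁ < s₂ < … < sₙ in turn, and points pₖ with |pₖ| ≥ sₖ as specified below. Let Pₖ = {p₁, …, pₖ} and P = Pₙ. Having chosen Pₖ, apply Lemma 3 to each pair that is separable in Pₖ, and take sₖ₊₁ larger than all the resulting numbers R.

Every pair that is separable in some Pₖ is then exposed in P, in one order or the other. For fixed ν, being exposed is a finite set of strict inequalities between continuous functions of the points, so it survives small perturbations. By Lemma 2 it remains only to count these pairs.

(a) Let uₖ be the unit vector at angle 2πk/3, and let pₖ = sₖuₖ. The points lie on three rays. We claim that {pₖ, pₖ₋ⱼ} is separable in Pₖ whenever 1 ≤ j ≤ 3 and j < k.

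For j = 3 take h(x) = −⟨x,uₖ⟩. For j = 1 or 2 take the linear function with h(pₖ) = h(pₖ₋ⱼ) = −1. The other points of Pₖ on these two rays have values in (−1,0). The points on the third ray have positive values, because the three unit vectors sum to zero. This proves the claim. The number of pairs is (n − 1) + (n − 2) + (n − 3) = 3n − 6.

(b) Let pₖ = (sₖ, sₖ², sₖ³, 0, …, 0). A cubic polynomial in s is an affine function of (s, s², s³). For i < k the polynomial

  (s − sᵢ)²(sₖ − s)

vanishes at sᵢ and sₖ and is positive at every other sⱼ with j < k. Hence {pᵢ,pₖ} is separable in Pₖ. This accounts for all pairs. ∎

**Proof of Theorem 4:** Consider any sequence of distinct points p₁, …, pₙ in which every coordinate is non-decreasing and the first is strictly increasing. For i < l, the product ⟨pᵢ − pⱼ, pₗ − pⱼ⟩ is negative if i < j < l and positive if j < i or j > l. So the Gabriel graph is the path p₁p₂…pₙ. Put the first m points in one class and the rest in the other. Tomek's subset is {pₘ, pₘ₊₁}. It is training-set consistent, since the distance from any point increases as we move away from it along the path.

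For d ≥ 3 the points of Theorem 3(b) form such a sequence. Every consistent proximity rule gives them the complete graph and so keeps them all, whatever the value of m.

For d = 2 take m = 1, p₁ = (0,0), and

  pₖ = (1 + sₖ², sₖ), where sₖ = (k − 1)/n, for k = 2, …, n.

With ν = (1, −2sₖ) we have ⟨ν, pₖ − p₁⟩ = 1 − sₖ² > 0, and ⟨ν, pⱼ − pₖ⟩ = (sⱼ − sₖ)² > 0 for j ≠ 1, k. Thus every pair (p₁,pₖ) is exposed, and by Lemma 2 all n points are kept. ∎

## 5. Concluding Remarks

The coordinates in Theorem 3 are very large, but for d ≥ 4 this is unnecessary. Among any n points of the curve (s, s², s³, s⁴), every pair is separable by (s − sᵢ)²(s − sⱼ)².

Random data can also force the complete graph. Draw n independent points from a Gaussian distribution with any non-singular covariance, however close to rank one. With probability at least 1 − n² exp(−d/75) every pair is separable, so that no consistent proximity rule discards anything. To see this, note that separability is affinely invariant, so we may assume the distribution is standard. Chernoff's bound gives

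  Pr{|xᵢ|² ≤ d/2} ≤ (√e/2)^(d/2) ≤ exp(−d/75),

  Pr{|⟨xᵢ,xⱼ⟩| ≥ d/6} ≤ 2 exp(−d/36)(36/35)^(d/2) ≤ 2 exp(−d/75) for i ≠ j.

If none of these events occurs, then ⟨xᵢ + xⱼ, x⟩ exceeds d/3 at xᵢ and xⱼ and is below d/3 at every other sample point.

The planar example of Theorem 4 also defeats schemes that look at the labels and use no graph. Suppose a scheme is similarity-invariant and always training-set consistent, and that a discarded point stays discarded when points of its own class are added. If it discarded some pₖ with k ≥ 2, then on the set built by PROCEDURE SPIRAL from (p₁,pₖ) it would discard all of D ∩ B. It would then misclassify t or p. It must also keep p₁, the only point of its class, so it keeps all n points.

Theorem 2 cannot be strengthened to say that every consistent proximity rule contains DG. The continuous Yao graph of aperture 60° joins p to a nearest point in each cone of that aperture with apex p. It is navigable, and hence consistent. Yet it omits the Gabriel edge from (0,0) to (1,0) when the points (0.1, ±0.35) and (0.9, ±0.35) are present.

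Finally, each of the three hypotheses of Theorem 3(b) is needed. If any one is given up, O(n) edges suffice in every fixed dimension on all sets with distinct inter-point distances. Such sets occur among the perturbations allowed in Theorem 3.

1. *Without invariance* we may use Yao's graph, with fixed cones of angular diameter less than 60° and ties broken lexicographically. It is hereditary and navigable.

2. *Without heredity* we may use the pruning of Arya and Mount [AM93]. Each p scans the other points by increasing distance. It selects q unless a strictly nearer point that it has already selected is closer to q than p is. The graph is invariant and navigable, and the directions selected by p are at least 60° apart.

3. *Without exact consistency* we can come arbitrarily close to it. Fix 0 < η < π/3 and let κ = 1 − 2 sin(η/2). Let p select q unless some w ≠ p has |w − p| < |q − p| and ∠wpq ≤ η. Joining each point to those it selects gives a proximity rule, and the directions selected by p are more than η apart.

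   Let ρ(x) be the distance from x to the other class. If x is discarded, it does not select its nearest point y of the other class, and the point w responsible has the class of x. A standard inequality [BB+14, Lemma 1] states that under these conditions |w − y| ≤ |x − y| − κ|x − w|. Thus ρ(w) ≤ ρ(x) − κ|x − w|. By induction on ρ, every x has a kept point of its own class within distance ρ(x)/κ.

As η tends to 0, the factor 1/κ tends to 1. So for proximity rules in R³, on sets with distinct distances, any fixed tolerance in the distances permits a linear number of edges. Tomek's exact requirement can force all n(n − 1)/2.

## References

[AM93] S. Arya and D. M. Mount, "Approximate nearest neighbor queries in fixed dimensions," *Proc. 4th ACM-SIAM Symposium on Discrete Algorithms*, 1993.

[BB+14] L. Barba, P. Bose, J.-L. De Carufel, M. Damian, R. Fagerberg, A. van Renssen, P. Taslakian and S. Verdonschot, "Continuous Yao graphs," arXiv:1408.4099, 2014.

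[BM04] P. Bose and P. Morin, "Online routing in triangulations," *SIAM Journal on Computing*, vol. 33, 2004.

[CCL09] J. Cardinal, S. Collette and S. Langerman, "Empty region graphs," *Computational Geometry*, vol. 42, 2009.

[CD+25] A. Conway, L. Dhulipala, M. Farach-Colton, R. Johnson, B. Landrum, C. Musco, Y. Shechter, T. Suel and R. Wen, "Efficiently constructing sparse navigable graphs," arXiv:2507.13296, 2025.

[CH67] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Transactions on Information Theory*, vol. 13, 1967.

[DG+24] H. Diwan, J. Gou, C. Musco, C. Musco and T. Suel, "Navigable graphs for high-dimensional nearest neighbor search: constructions and limits," arXiv:2405.18680, 2024.

[Ep02] D. Eppstein, "Beta-skeletons have unbounded dilation," *Computational Geometry*, vol. 23, 2002.

[Ep22] D. Eppstein, "Finding relevant points for nearest-neighbor classification," *Proc. Symposium on Simplicity in Algorithms*, 2022.

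[GHS09] M. Ghaffari, B. Hariri and S. Shirmohammadi, "On the necessary and sufficient condition of greedy routing supporting geographical data networks," arXiv:0903.5208, 2009.

[GP16] B. Gonska and A. Padrol, "Neighborly inscribed polytopes and Delaunay triangulations," *Advances in Geometry*, vol. 16, 2016.

[Ha68] P. E. Hart, "The condensed nearest neighbor rule," *IEEE Transactions on Information Theory*, vol. 14, 1968.

[JT92] J. W. Jaromczyk and G. T. Toussaint, "Relative neighborhood graphs and their relatives," *Proceedings of the IEEE*, vol. 80, 1992.

[La93] T. Lambert, "Systematic local flip rules are generalized Delaunay rules," *Proc. 5th Canadian Conference on Computational Geometry*, 1993.

[TBP84] G. T. Toussaint, B. K. Bhattacharya and R. S. Poulsen, "The application of Voronoi diagrams to nonparametric decision rules," *Computer Science and Statistics: 16th Symposium on the Interface*, 1984.

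[To76] I. Tomek, "Two modifications of CNN," *IEEE Transactions on Systems, Man and Cybernetics*, vol. 6, 1976.

[To94] G. T. Toussaint, "A counter-example to Tomek's consistency theorem for a condensed nearest neighbor decision rule," *Pattern Recognition Letters*, vol. 15, 1994.

[WD26] T. Waizer and Y. Danieli, "The price of almost navigability," arXiv:2609.02498, 2026.

[Ya82] A. C. Yao, "On constructing minimum spanning trees in k-dimensional spaces and related problems," *SIAM Journal on Computing*, vol. 11, 1982.
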